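# The Possible Shapes of the Maxima in the Motzkin–Straus Program

Claude

*Autonomous unpublished manuscript*

The quadratic program that Motzkin and Straus introduced in 1965 computes the clique number $\omega$ of a graph. Pelillo and Jagota showed that its maxima can fill whole polytopes. We determine, up to homeomorphism, all the sets that the maxima can form. Grouped by increasing value, the local maxima can be any finite sequence of nonempty locally compact semialgebraic sets whose last term is compact, and nothing else. Every nonempty compact polyhedron occurs as the set of global maxima for a graph in which no $\omega-1$ vertices lie in more than three maximum cliques, and three cannot be replaced by two. For each fixed $\omega\ge5$, the largest total mod 2 Betti number of this set over $n$-vertex graphs is $\Theta(4^{n/5})$.

## 1 INTRODUCTION

Throughout, $G=(V,E)$ is a simple graph with $n\ge1$ vertices, adjacency matrix $A$ and clique number $\omega$. Two distinct vertices *conflict* if they are not adjacent, and we specify graphs by listing their conflicts. A *block* is a nonempty set of pairwise conflicting vertices. The set $\Gamma(v)$ consists of $v$ and the vertices that conflict with it. We write $\mathbf y(S)=\sum_{v\in S}y_v$ and $t_+=\max(t,0)$.

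A simplicial complex $X$ with vertex set $\{1,\dots,N\}$, $N\ge1$, is realized as the set $|X|$ of probability vectors whose support is a face of $X$. A *compact polyhedron* is a space homeomorphic to some $|X|$. Two vertices of $X$ are *incompatible* if they lie in no common face. The complex is *flag* if every set without an incompatible pair is a face. Barycentric subdivisions are flag. A subset of $\mathbb R^d$ is *semialgebraic* if it is a finite Boolean combination of sets defined by polynomial inequalities.

Our subject is the program

$$
\begin{array}{ll}\text{maximize}& f(\mathbf x)=\frac12\mathbf x^TA\mathbf x\\ \text{subject to}&\mathbf x\in\mathcal K=\{\mathbf x\in\mathbb R^V:\ \mathbf x\ge0,\ \mathbf x(V)=1\}.\end{array}\tag{1}
$$

Local maxima need not be strict. A local maximum is *feasible* if it is the uniform distribution on a maximal clique, and *infeasible* otherwise. A *level* is the set of all local maxima with a given objective value, when that set is nonempty. Levels are listed by increasing value, so the last one is the set $M(G)$ of global maxima. The starting point is the following result of Motzkin and Straus [1].

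**Theorem 1** *The maximum value of (1) is $\frac12(1-1/\omega)$.*

Infeasible maxima were noticed by Pardalos and Phillips [2]. Pelillo and Jagota [3] determined when the convex hull of a family of maximum cliques lies in $M(G)$. They also recorded Shawe-Taylor's observation that two cliques in such a family are joined by a Boolean lattice of others. Gibbons *et al.* [4] characterized local optimality of a given point, Tang *et al.* [5] took up the open questions of [3], and Laurent and Vargas [6] determined when $M(G)$ is finite.

These results describe single maxima and convex pieces, and one might hope to improve them by restricting the topology of the set that the pieces form. We show that there is no restriction beyond those that hold for every polynomial program with a compact feasible set (Theorem 11). The local maxima of any such program are reproduced by some graph, through a homeomorphism that preserves the order of the values (Corollary 12).

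For global maxima we also find where this freedom begins. The Boolean lattices of [3] alone can produce only spaces whose components have contractible universal covers. Allowing three maximum cliques to share $\omega-1$ vertices already produces every compact polyhedron (Theorem 5). Theorem 7 gives the order of the largest total Betti number for each fixed $\omega\ge5$.

The closest earlier results that we know of come from topology and game theory. The set $M(G)$ is the quotient of the complex $\mathrm{Hom}(K_\omega,G)$ of [7] by the symmetric group. Csorba [8], Dochtermann [9], and Dochtermann and Schultz [10] proved that Hom complexes are universal up to *homotopy*, and we claim no novelty for homotopy types of $M(G)$. Balkenborg and Vermeulen [11] realized polyhedra up to homeomorphism as the optimal sets of many-player games.

For unrestricted quadratic forms it is trivial to realize a flag complex: maximize $-\sum x_ix_j$, summed over the incompatible pairs. This is not available in (1), where two triangular cells of $M(G)$ with a common edge must lie in a tetrahedron. To prescribe all the levels we must moreover exclude every unintended local maximum.

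## 2 GLOBAL MAXIMA

In this section we describe the cells of $M(G)$ and then determine what can be built from them. For $\mathbf y\ge0$, the *load* of a vertex $v$ is $\ell_v(\mathbf y)=\mathbf y(\Gamma(v))$. Put $q(\mathbf y)=\sum_vy_v\ell_v(\mathbf y)$. On $\mathcal K$ we have $q=1-2f$, so the maxima of $f$ are the minima of $q$.

**Definition 1** *A vector $\mathbf y\ge0$ is a* configuration of rank $k\ge1$ *if its support splits into $k$ blocks of weight one, called its* parts, *with no conflict between different parts. A vertex $v$ is* attached *to a part $P$ if $\Gamma(v)\cap\operatorname{supp}\mathbf y=P$. The configuration is* stable *if*

*(S1) every vertex is attached to a part or has load greater than one, and*

*(S2) any two distinct vertices attached to the same part conflict.*

Vertices of the support are attached to their own parts, and attached vertices have load one. In a configuration every block has weight at most one.

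The next proposition is a form of the known optimality conditions [4] (see also [6] for global maxima). We include a proof for completeness.

**Proposition 2** *The local maxima of (1) are the vectors $\mathbf y/k$, where $\mathbf y$ is a stable configuration and $k$ is its rank. The value at such a point is $\frac12(1-1/k)$. The global maxima are the vectors $\mathbf y/\omega$, where $\mathbf y$ is any configuration of rank $\omega$.*

**Proof :** Let $\mathbf x$ be a local minimum of $q$, with support $S$ and value $\lambda$. The Kuhn–Tucker conditions give $\ell_v(\mathbf x)\ge\lambda$ for all $v$, and the set $T$ of vertices where equality holds contains $S$.

Suppose $u\in S$ conflicts with $v\in T$, and move a small weight $\epsilon>0$ from $u$ to $v$. The change in $q$ is $2\epsilon(\ell_v-\ell_u)+\epsilon^2(1+1-2)=0$. The new point is therefore also a local minimum, and all its loads are at least $\lambda$. Hence $T\cap\Gamma(u)\subseteq\Gamma(v)$. This proves that $T\cap\Gamma(u)$ is a block for every $u\in S$.

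It follows that $S$ splits into blocks $P_1,\dots,P_k$ with no conflicts between them. Each has weight $\lambda$, so $\lambda=1/k$. If $v\in T$ and $\Gamma(v)$ meets $P_i$, then $\Gamma(v)\supseteq P_i$, and $\Gamma(v)$ meets no other part because $\ell_v=\lambda$. Thus $k\mathbf x$ satisfies (S1). The vertices attached to $P_i$ lie in the block $T\cap\Gamma(u)$ for any $u\in P_i$, which gives (S2).

Conversely, let $\mathbf y$ be stable of rank $k$, so that $q(\mathbf y/k)=1/k$. Let $T_i$ be the block of vertices attached to the $i$-th part, and let $T=\bigcup T_i$. Every $\mathbf x'\in\mathcal K$ supported on $T$ satisfies
$$q(\mathbf x')\ge\sum_i\mathbf x'(T_i)^2\ge1/k.$$
Any other point of $\mathcal K$ near $\mathbf y/k$ has the form $(1-t)\mathbf x'+t\mathbf z$. Here $t>0$ is small, $\mathbf x'\in\mathcal K$ is near $\mathbf y/k$ and supported on $T$, and $\mathbf z\in\mathcal K$ is supported outside $T$. By (S1) and continuity, there is a fixed $\delta>0$ such that $\ell_v(\mathbf x')\ge1/k+\delta$ for $v\notin T$. For small $t$ the value of $q$ is then at least
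$$\frac{(1-t)^2}{k}+2t(1-t)\Big(\frac1k+\delta\Big)=\frac{1-t^2}{k}+2t(1-t)\delta\ \ge\ \frac1k .$$

Finally, $q(\mathbf y/k)=1/k$ for every configuration of rank $k$, so the last assertion follows from Theorem 1. ■

**Corollary 3** *Let $V$ be partitioned into blocks $V_1,\dots,V_k$. Let $\Sigma$ be the set of $\mathbf y\ge0$ such that $\mathbf y(V_j)=1$ for all $j$, and $y_uy_v=0$ whenever $u,v$ conflict and lie in different blocks of the partition. If $\Sigma$ is nonempty, then $\omega=k$ and $M(G)=\Sigma/k$.*

**Proof :** A clique meets each block at most once, so $\omega\le k$. Members of $\Sigma$ are configurations of rank $k$, and one vertex from each part gives a clique of size $k$. Conversely, a configuration of rank $k$ satisfies $k=q(\mathbf y)\ge\sum_j\mathbf y(V_j)^2\ge k$. Equality in both places means that $\mathbf y\in\Sigma$. ■

Let $S$ be the support of a global maximum. By Corollary 3, applied to the subgraph induced on $S$, the global maxima supported within $S$ form a product of simplices, one for each part. We call this product the *cell* $S$. It has dimension $|S|-\omega$, and its faces are obtained by deleting vertices without emptying a part. Each cell is the intersection of $M(G)$ with a face of $\mathcal K$, so the cells form a polytopal complex. Its vertices are the maximum cliques.

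Let $C$ be a maximum clique. Call $v\notin C$ an *exchange vertex* if it conflicts with exactly one vertex $c(v)$ of $C$. Two exchange vertices with $c(v)=c(v')$ must conflict, since otherwise they could replace $c(v)$ and give a larger clique. Consequently:

(∗) *The cells containing $C$ are the sets $C\cup J$, where $J$ is a set of exchange vertices containing no conflicting pair $v,v'$ with $c(v)\ne c(v')$.*

We now give the first construction. It is modelled on the textbook splitting of a long clause into clauses of length three [12]. The point is that this splitting preserves the homeomorphism type.

**Theorem 4** *Let $X$ be a flag complex whose $N$ vertices are partitioned into nonempty faces $F_1,\dots,F_k$. There is a graph $G$ with $N+2k-2$ vertices and clique number $k$ such that $M(G)$ is homeomorphic to $|X|$. Its vertex set is partitioned into blocks $V_1,\dots,V_k$ with $|V_j|\le|F_j|+2$.*

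**Proof :** Add new vertices $a_2,\dots,a_k$ and $b_1,\dots,b_{k-1}$ to those of $X$. Let $V_j=F_j\cup\{a_j,b_j\}$, omitting $a_1$ and $b_k$. The conflicts are the pairs inside each $V_j$, the pairs $b_ja_{j+1}$, and the incompatible pairs of $X$. An incompatible pair never lies in a single $V_j$.

Write $a_j,b_j$ also for the weights of these vertices, with $a_1=b_k=0$. The set $\Sigma$ of Corollary 3 consists of the $\mathbf y\ge0$ such that
$$a_j+\mathbf y(F_j)+b_j=1\ \ (j\le k),\qquad b_ja_{j+1}=0\ \ (j<k),$$
and such that the vertices of $X$ with positive weight form a face. For $\mathbf y\in\Sigma$, define $\mathbf z\in\mathbb R^N$ by
$$m_1=1,\qquad m_{j+1}=1+m_jb_j,\qquad z_i=m_jy_i\quad(i\in F_j).$$
For any $\mathbf z\ge0$, define
$$g_{k+1}=0,\qquad g_j=\mathbf z(F_j)+(g_{j+1}-1)_+ .$$
We claim that $\mathbf y\mapsto\mathbf z$ is a bijection from $\Sigma$ onto
$$B=\{\mathbf z\ge0:\ \operatorname{supp}\mathbf z\in X,\ g_1(\mathbf z)=1\}.$$

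We first show by downward induction that $g_j=m_j(1-a_j)$. This is clear for $j=k$. Suppose it holds for $j+1$. If $a_{j+1}=0$, then $g_{j+1}=1+m_jb_j$. If $a_{j+1}>0$, then $b_j=0$, $m_{j+1}=1$ and $g_{j+1}<1$. In both cases $(g_{j+1}-1)_+=m_jb_j$, so
$$g_j=m_j(\mathbf y(F_j)+b_j)=m_j(1-a_j).$$
In particular $g_1=1$. The same two cases show that $\mathbf y$ is recovered from $\mathbf z$ by
$$m_j=\max(1,g_j),\quad a_j=(1-g_j)_+,\quad b_j=\frac{(g_{j+1}-1)_+}{m_j},\quad y_i=\frac{z_i}{m_j}\ \ (i\in F_j).\tag{2}$$

Conversely, for $\mathbf z\in B$, formulas (2) give $m_1=1$, $a_1=b_k=0$, $b_ja_{j+1}=0$ and
$$\mathbf y(V_j)=(1-g_j)_++g_j/m_j=1.$$
They also give $m_{j+1}=1+m_jb_j$. So they define a point of $\Sigma$ that maps to $\mathbf z$, and the claim follows.

The function $g_1$ is continuous and convex, vanishes at $0$, and is at least $\sum_iz_i-k$. It therefore takes the value one exactly once on each ray of the nonnegative orthant. Hence $\mathbf y\mapsto\mathbf z/\sum_iz_i$ is a continuous bijection from the compact set $\Sigma$ onto $|X|$, and so a homeomorphism. ■

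**Definition 2** *The* width *of $G$ is the largest number of maximum cliques that contain a common set of $\omega-1$ vertices.*

At width one, $M(G)$ is finite. At width two, every cell is a cube, and its vertices form one of the Boolean lattices of [3]. The second part of the next theorem uses the link argument familiar from the state complexes of Abrams and Ghrist [13].

**Theorem 5**

1. *Every nonempty compact polyhedron is homeomorphic to $M(G)$ for some graph $G$ of width at most three.*
2. *If $G$ has width at most two, then every component of $M(G)$ has a contractible universal cover. In particular, no component is a sphere of dimension two or more.*

**Proof :** For the first part, take a flag triangulation and apply Theorem 4 with every $F_j$ a single vertex. A maximum clique has exactly one vertex in each $V_j$, and $|V_j|\le3$. So the width is at most three.

For the second part, no part of a cell can have three vertices. Thus $M(G)$ is a finite complex of Euclidean cubes with a common edge length. By (∗), the link of each vertex is a flag complex. Gromov's criterion states that a finite cubical complex with flag links is nonpositively curved. The Cartan–Hadamard theorem then makes the universal cover of each component contractible [14, II.5.20 and II.4.1]. ■

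**Corollary 6** *No algorithm decides, given a graph of width at most three, whether its set of global maxima is simply connected.*

**Proof :** From a finite group presentation one can compute a connected flag complex with that fundamental group, and then the graph of Theorem 5. By the Adian–Rabin theorem [15], triviality of a finitely presented group is undecidable. ■

The clique number, unlike the width, cannot be bounded in Theorem 5. Suppose $M(G)$ is homeomorphic to a star with $d\ge3$ legs. Its centre is a maximum clique with $d$ exchange vertices. No two of these have the same $c(v)$, since by (∗) they would give a triangle. Hence $\omega\ge d$.

Even with a fixed clique number, however, $M(G)$ can be very complicated. Let $\beta$ denote the sum of the Betti numbers over the two-element field, and put $\theta=4^{1/5}$. Adamaszek [16, Theorem 3.1 and Example 6.1] proved that the reduced Betti numbers of a flag complex on $N\ge0$ vertices sum to at most $\theta^N$, with equality for joins of five-point sets. Here the complex $\{\emptyset\}$ has sum one.

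**Theorem 7** *Every graph with $n$ vertices and clique number $k$ satisfies*
$$\beta(M(G))\le(\theta-1)^{-k}\,\theta^n .$$
*For $k\ge5$ and $n\ge k+8$, some such graph satisfies $\beta(M(G))>\theta^{\,n-k-7}$.*

**Proof :** For the lower bound, put $h=\lfloor(n-k-3)/5\rfloor$ and let $X$ be the join of $h$ five-point sets. Its vertices split into five faces. Theorem 4 gives a graph with $5h+8$ vertices, clique number five and $\beta=4^h+1$. Add $k-5$ vertices without conflicts, and then pad to $n$ vertices with vertices that conflict with all others. Neither step changes the homeomorphism type of the set of global maxima, and $5h\ge n-k-7$.

For the upper bound, let $V=\{1,\dots,n\}$. Assign to each cell the maximum clique formed by the smallest vertices of its parts. A face of the cell is assigned either the same clique or one with a larger sum of labels. Listing the cliques by decreasing sum, with ties broken arbitrarily, therefore filters $M(G)$ by subcomplexes.

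Let $D(C)$ be the set of exchange vertices $v$ of $C$ with $v>c(v)$. By (∗), the cells assigned to $C$ are the sets $C\cup J$, where $J$ ranges over the faces of a flag complex on $D(C)$, including the empty face. The facets of $C\cup J$ that are still assigned to $C$ arise by deleting one element of $J$. So the relative chain complex of this step of the filtration is the augmented chain complex of that flag complex, shifted by one degree. The long exact sequences and Adamaszek's bound give
$$\beta(M(G))\le\sum_C\theta^{|D(C)|}.$$

Write $C=\{c_1<\dots<c_k\}$ and $c_0=0$. Let $r_j\ge1$ count the vertices $v$ with $c_{j-1}<v\le c_j$ that conflict with none of $c_1,\dots,c_{j-1}$. The numbers $r_1,\dots,r_k$ determine $c_1,\dots,c_k$ in turn. No counted vertex conflicts with a smaller vertex of $C$, so $|D(C)|\le n-\sum_jr_j$. Hence
$$\sum_C\theta^{|D(C)|}\le\theta^n\Big(\sum_{r\ge1}\theta^{-r}\Big)^k=(\theta-1)^{-k}\theta^n.\qquad■$$

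## 3 LOCAL MAXIMA

Theorem 4 gives no control over the local maxima that are not global. In this section we prescribe all the levels at once. We begin with the standard restrictions, which have nothing to do with graphs.

**Proposition 8** *A polynomial $g$ on a nonempty compact semialgebraic set $Q$ has finitely many levels. Each is a locally compact semialgebraic set, the last is compact, and the set of local maxima is their topological disjoint union.*

**Proof :** By the Tarski–Seidenberg theorem [17], the set $\Lambda$ of local maxima and its image $g(\Lambda)$ are semialgebraic. Each number in $g(\Lambda)$ is the maximum of $g$ on a member of a countable base of $Q$. So $g(\Lambda)$ is countable, and hence finite. By continuity, each level is open and closed in $\Lambda$.

A point close enough to a local maximum, and with the same value, is again a local maximum. The level of value $c$ is therefore open in the compact set $Q\cap g^{-1}(c)$. It equals that set when $c$ is the maximum. ■

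The converse takes two steps. The first realizes a polyhedron with no other local maxima present.

**Proposition 9** *For every flag complex $X$ on $N$ vertices there is a graph $G_X$ on $3N$ vertices with the following properties.*

1. *Its vertex set is partitioned into $N+1$ blocks, and every stable configuration has rank $N+1$. Thus every local maximum is global.*
2. *There are vertices $u_1,\dots,u_N$ and a homeomorphism $M(G_X)\to|X|$ under which the $i$-th coordinate of the image is positive exactly when $u_i$ has positive weight.*

**Proof :** Take vertices $s_i,t_i,u_i$ for $1\le i\le N$. The conflicts are

- $s_is_j$, for $i\ne j$;
- $s_it_i$ and $t_iu_i$, for all $i$;
- $u_iu_j$ and $s_iu_j$, for each ordered pair of incompatible vertices $i,j$.

The blocks of the partition are $\{s_1,\dots,s_N\}$ and the $N$ sets $\{t_i,u_i\}$. Again we use the name of a vertex for its weight. The set $\Sigma$ of Corollary 3 is given by
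$$\sum_is_i=1,\qquad t_i+u_i=1,\qquad s_it_i=0,\qquad\{i:u_i>0\}\in X.$$
The conditions $s_iu_j=0$ for incompatible $i,j$ follow from these, because $s_i>0$ forces $u_i=1$.

The map $z_i=s_i+u_i$ is a bijection from $\Sigma$ onto
$$\Big\{\mathbf z\ge0:\ \operatorname{supp}\mathbf z\in X,\ \sum_i(z_i-1)_+=1\Big\},$$
with inverse $u_i=\min(z_i,1)$, $s_i=(z_i-1)_+$, $t_i=1-u_i$. As in Theorem 4, radial projection gives a homeomorphism onto $|X|$. This proves the second property and shows that $\omega=N+1$.

Suppose now that $\mathbf y$ is stable of rank at most $N$. The sets $\Gamma(t_i)=\{s_i,t_i,u_i\}$ partition the vertices, and each has weight at least one by (S1). Hence each has weight exactly one, and by (S1) it meets the support in exactly one whole part. In particular, support vertices with different indices do not conflict.

Assume that $s_i>0$. Then $u_i=0$, since $s_i$ and $u_i$ do not conflict and so cannot share a part. For $j$ incompatible with $i$, both $s_j$ and $u_j$ conflict with $s_i$, so both have weight zero. The load of $u_i$ is thus $t_i<1$, contrary to (S1). So every $s_i$ is zero.

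Assume next that $u_i>0$. Then $u_j=0$ for every $j$ incompatible with $i$. The load of $s_i$ is thus $t_i<1$, again contrary to (S1).

The support is therefore $\{t_1,\dots,t_N\}$. But then $s_1$ and $u_1$ are both attached to $\{t_1\}$ and do not conflict, contrary to (S2). ■

The second step inserts a new level beneath those of a given graph $G'$, and allows closed pieces to be removed from the new level.

Let $G_0$ be a graph whose vertex set $U$ is partitioned into blocks $W_1,\dots,W_k$, and whose stable configurations all have rank $k$. Let $W_{k+1},\dots,W_r$ be further subsets of $U$, where $r\ge k$. Let $G'$ be a graph with at least one edge, on a vertex set $U'$ disjoint from $U$. Define $G$ on
$$U\cup\{p\}\cup D\cup U',\qquad D=\{d_1,d_1',\dots,d_r,d_r'\},$$
where $p$ and the vertices of $D$ are new. Its conflicts are

- those of $G_0$ and those of $G'$;
- each of $d_j,d_j'$ with each vertex of $W_j\cup\{p\}$, for $1\le j\le r$;
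- each vertex of $U'$ with each vertex of $U\cup\{p\}$.

We write $\mathbf 1_S$ for the zero-one indicator vector of a set $S$.

**Proposition 10** *The stable configurations of $G$ are exactly the following.*

1. *The vectors $\mathbf y_0+\mathbf 1_{\{p\}}$, where $\mathbf y_0$ is stable in $G_0$ and $\mathbf y_0(W_j)>0$ for $k<j\le r$.*
2. *The vectors $\mathbf y'+\mathbf 1_D$, where $\mathbf y'$ is stable in $G'$.*

*Those of the first kind have rank $k+1$, and those of the second kind have larger rank.*

**Proof :** Let $\mathbf y$ be stable in $G$, and put $w_j=y_p+\mathbf y(W_j)$. We first show that, for each $j$,
$$\text{either }\ w_j>1\ \text{ and }\ y_{d_j}=y_{d_j'}=0,\qquad\text{or }\ w_j=0\ \text{ and }\ y_{d_j}=y_{d_j'}=1.\tag{3}$$
If $w_j>1$, then $d_j$ and $d_j'$ have load greater than one and lie outside the support. If $w_j\le1$, each has load at most one, whether or not it is in the support, so each is attached to a part. Were $w_j$ positive, these parts would intersect and hence coincide. That would violate (S2), because $d_j$ and $d_j'$ do not conflict. So $w_j=0$, and (S1) forces both weights to be one. This proves (3).

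There are now three cases.

*The support meets both $U\cup\{p\}$ and $U'$.* All pairs between these two sets conflict, so all their support vertices lie in one part $P$. For $v\in U'$ we then have $\Gamma(v)\cap\operatorname{supp}\mathbf y\subseteq P$, and (S1) shows that $v$ is attached to $P$. By (S2), $U'$ is a block. This is impossible, because $G'$ has an edge.

*The support misses $U\cup\{p\}$.* By (3), $\mathbf y=\mathbf y'+\mathbf 1_D$ with $\mathbf y'$ supported on $U'$. There are no conflicts between $D$ and $U'$. Conditions (S1) and (S2) for the vertices of $U'$ therefore say that $\mathbf y'$ is nonzero and stable in $G'$.

*The support meets $U\cup\{p\}$ and misses $U'$.* Suppose $y_p=0$. For $j\le k$ we have $w_j\le1$, since $W_j$ is a block, and (3) gives $w_j=0$. Then $\mathbf y(U)=0$, a contradiction. So $y_p>0$, and (3) shows that $\mathbf y$ vanishes on $D$ and that every $w_j$ exceeds one. Now $\{p\}$ is a part, so $y_p=1$ and $\mathbf y(W_j)>0$ for all $j$. As $p$ has no conflict with $U$, the restriction of $\mathbf y$ to $U$ is stable in $G_0$.

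It remains to check that the listed vectors, which are clearly configurations, are stable.

For the first kind, $\mathbf y_0$ has rank $k$, so $\mathbf y_0(W_j)=1$ for $j\le k$. All vertices of $D\cup U'$ then have load greater than one. Only $p$ is attached to $\{p\}$, and the vertices of $U$ behave as in $G_0$.

For the second kind, $\mathbf y'$ has rank at least two, since at rank one (S1) and (S2) would make $U'$ a block. All vertices of $U\cup\{p\}$ then have load at least two. Each vertex of $D$ is the only vertex attached to its part, and the vertices of $U'$ behave as in $G'$. The rank is at least $2r+2>k+1$. ■

These two steps give our main result.

**Theorem 11** *Let $Y_1,\dots,Y_m$ be nonempty topological spaces, $m\ge1$. The following are equivalent.*

1. *For some graph, program (1) has exactly $m$ levels, and the $i$-th level is homeomorphic to $Y_i$ for every $i$.*
2. *Each $Y_i$ is homeomorphic to a locally compact semialgebraic set, and $Y_m$ is compact.*

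**Proof :** Proposition 8 shows that the first statement implies the second.

For the converse, let $Y$ be a nonempty locally compact semialgebraic set. After applying $\mathbf x\mapsto\mathbf x/(1+\|\mathbf x\|)$, we may assume that $Y$ is bounded. Its closure $\overline Y$ is compact and semialgebraic, and $\overline Y\setminus Y$ is closed by local compactness. A compact semialgebraic set has a finite triangulation in which a given closed semialgebraic subset is a subcomplex [17, Theorem 9.2.1]. After a barycentric subdivision we obtain
$$Y\cong|X|\setminus|L|,$$
where $X$ is flag and $L$ is an induced subcomplex. If $Y$ is compact, then $L$ is empty.

In the graph $G_X$, let
$$Z=\{u_i:\ i\text{ is not a vertex of }L\}.$$
Since $L$ is induced, a point of $|X|$ lies outside $|L|$ exactly when its support contains a vertex outside $L$. By Proposition 9,
$$\{\mathbf x\in M(G_X):\ \mathbf x(Z)>0\}\cong Y.\tag{4}$$

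We build the graph from the last level downward. Proposition 9 gives a graph with an edge whose only level is homeomorphic to $Y_m$. Suppose $G'$ has an edge and has levels homeomorphic to $Y_{i+1},\dots,Y_m$. Choose $X$ and $Z$ for $Y_i$, and apply Proposition 10 with $G_0=G_X$ and the single further set $Z$.

By (4), the configurations of the first kind give one level, homeomorphic to $Y_i$. Those of the second kind give affine copies of the levels of $G'$, with all ranks increased by the same amount. The objective value increases with the rank, so the levels of the new graph are homeomorphic to $Y_i,\dots,Y_m$ in this order. The new graph has an edge, and the induction continues. ■

Combining Theorem 11 with Proposition 8 gives the following.

**Corollary 12** *For every polynomial $g$ on a nonempty compact semialgebraic set, there are a graph and a homeomorphism $\varphi$ from the local maxima of $g$ onto the local maxima of (1) such that $g(\mathbf x)<g(\mathbf x')$ if and only if $f(\varphi(\mathbf x))<f(\varphi(\mathbf x'))$.*

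At the cost of one extra dimension, the lower levels can be made to contain no clique at all.

**Corollary 13** *Let $Y_1,\dots,Y_m$ be nonempty locally compact semialgebraic sets. There is a graph whose levels are homeomorphic to $Y_1\times\mathbb R,\dots,Y_m\times\mathbb R$ and a single point, in this order, and in which every local maximum other than the global one is infeasible.*

**Proof :** Start the induction of Theorem 11 from $K_2$, whose only stable configuration is $(1,1)$. At each step, let $G_0$ be $G_X$ together with two new vertices $e,e'$ that conflict only with each other. Its stable configurations are those of $G_X$, extended by nonnegative weights with $y_e+y_{e'}=1$. So Proposition 10 applies with $k=N+2$.

Use the three further sets $Z$, $\{e\}$ and $\{e'\}$. The new level is homeomorphic to $Y_i\times(0,1)$. Each of its points has the nonadjacent vertices $e,e'$ in its support, and this remains true at later steps. ■

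## 4 OPEN QUESTIONS

Theorems 5 and 11 use different graphs. Can all the levels be prescribed with a graph of bounded width? Does the upper bound of Theorem 7 hold with a constant independent of the clique number? Stars force the clique number to be unbounded, but is there a single bound on $\omega$ that suffices for all closed smooth manifolds?
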